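# Which Loss Functions Let Over-parameterized Deep ReLU Networks Fit the Training Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Cao, Zhou and Gu (2018) proved that gradient descent (GD) and stochastic gradient descent (SGD) reach zero training error on wide deep ReLU networks, for smooth losses $\ell$ that obey a Łojasiewicz-type inequality. We determine how far this family of losses can be enlarged. Under a mild shape assumption, and at every fixed depth, zero training error is guaranteed in a time independent of the width if and only if

$$\limsup_{z\to\infty}\frac{\ell'(-Az)}{\ell'(z)}=\infty\qquad\text{for every }A>0.$$

Every unbounded loss in our class passes this test. The sigmoid loss, the Brier score and the generalized cross-entropy fail it. For each of them there is a fixed, separated dataset on which a network of width $m$ keeps a positive training error for $\exp(\Omega(\sqrt m))$ iterations. With one hidden layer, the failure can be permanent at every large width. Among losses with an exponentially decaying right tail, we also characterize those that admit polynomial guarantees. For stretched-exponential tails we find the exact exponent of the training time.

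## 1 Introduction

A sufficiently wide ReLU network can be trained to fit any dataset whose classes do not touch. Most proofs of this fact concern the square loss or the logistic loss. The theorem of Zou et al. (2018) is unusual in that it does not require convexity. It covers every smooth, nonincreasing loss that tends to zero and satisfies

$$-\ell'(z)\ge\min\{\alpha_0,\alpha_1\ell(z)^p\}\qquad\text{for some }\alpha_0,\alpha_1>0\text{ and }0<p\le1.\tag{1.1}$$

Condition (1.1) excludes the bounded losses used against label noise, because their derivative vanishes as $z\to-\infty$. One might expect this to be an artifact of the proof. A strictly decreasing loss has no stationary point in the space of outputs, and a wide network can move its outputs in every direction.

We show that the obstruction is real, although (1.1) is not where it lies. Write $g=-\ell'$. What matters is how the two tails of $g$ compare:

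$$\limsup_{z\to\infty}\frac{g(-Az)}{g(z)}=\infty\qquad\text{for every }A>0.\tag{T}$$

Our contributions are as follows.

- We prove that (T) is necessary and sufficient for GD and SGD to fit all separated datasets in a time independent of the width. This holds at every fixed depth.
- For one hidden layer, we prove that if (T) fails, then there is a fixed dataset that is never fitted. This holds at every large width and for every minibatch size, including after the weights have left the neighborhood of their initialization.
- We give matching bounds on the training time. In particular, the constant $\alpha_0$ in (1.1) can be replaced by an inverse polynomial in $|z|$ without losing polynomial time, and by nothing smaller.

The table shows the outcome for datasets with at most $s$ examples and separation at least $1/s$. The tails are given up to constant factors as $z\to\infty$.

| $g(-z)$ | $g(z)$ | Worst-case training time |
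|---|---|---|
| $z^{-\lambda}$, $\lambda\ge0$ | $e^{-z}$ | $\mathrm{poly}(s)$ |
| $e^{-z^\lambda}$ | $e^{-z^\nu}$, $\nu>\lambda>0$ | $\exp\big(\tilde\Theta(s^{\lambda\nu/(\nu-\lambda)})\big)$ |
| $e^{-qz}$, $0<q\le1$ | $e^{-z}$ | $\exp(\Omega(\sqrt m))$ for fixed large $s$ |

Our hard instance consists of many close pairs with opposite labels, together with one outlier. When the pairs have margin $z$, their updates have pushed the outlier to a margin of roughly $-sz$. The pairs then keep pushing with weight $g(z)$, while the outlier resists with weight $g(-sz)$. Our upper bound shows that this amplification factor $s$ is optimal up to logarithms.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the results and Section 5 proves them. Section 6 concludes, and the appendix proves four supporting lemmas.

## 2 Related Work

**Training wide networks.** Li and Liang (2018), Du et al. (2019), Allen-Zhu et al. (2019) and Zou et al. (2018) proved global convergence near a random initialization. In this regime training is governed by the neural tangent kernel of Jacot et al. (2018). For an arbitrary smooth nonconvex loss, Allen-Zhu et al. (2019) obtain a small gradient, which does not imply correct classification. Ji and Telgarsky (2020) and Chen et al. (2021) reduced the required width for the logistic loss. Our upper bound adapts their perceptron-style comparison argument. We know of no earlier necessary condition on the loss in this setting.

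**Saturating losses.** Brady et al. (1989) showed that backpropagation can fail to separate linearly separable data. Sontag and Sussmann (1991) showed that a single sigmoidal unit succeeds if confident correct outputs are not penalized. These two papers are the closest precursors of our dichotomy. Bounded losses were later advocated for their robustness (Masnadi-Shirazi and Vasconcelos, 2008; Ghosh et al., 2017). Zhang and Sabuncu (2018) observed that deep networks train slowly with the mean absolute error, attributed this to small gradients on hard examples, and proposed the generalized cross-entropy as a remedy. Liang et al. (2018) studied how the loss affects the training error at local minima.

**Other failures of gradient descent.** Holzmüller and Steinwart (2022) and Boursier and Flammarion (2025) showed that wide shallow networks can fail with the square loss, under zero-bias and small initialization respectively. Munteanu et al. (2022) proved lower bounds on the width. Our examples use the standard initialization and arbitrarily large widths, and the logistic loss fits all of them.

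## 3 Problem Setup and Preliminaries

### 3.1 Notation

The letters $C,c$ denote positive constants that may change from line to line. They may depend on the depth $L$ and on the number $\mu$ below, both of which are fixed. We write $a\asymp b$ if $cb\le a\le Cb$, and $\tilde\Theta$ hides logarithmic factors. The norm of a collection of matrices is the Euclidean norm of all its entries. Superscripts count iterations, and $\Delta X$ is the change of $X$ in one iteration.

### 3.2 Problem Setup

We use the network of Zou et al. (2018), with $L\ge1$ hidden layers of even width $m$:

$$f_W(x)=v^\top\sigma\big(W_L^\top\cdots\sigma(W_1^\top x)\cdots\big).$$

Here $\sigma$ is the ReLU, with $\sigma'(0)=0$. The vector $v\in\{\pm1\}^m$ is fixed and its entries sum to zero. The training set is $(x_i,y_i)_{i\le n}$, with $n\ge2$ and $y_i=\pm1$. Example $i$ has margin $z_i=y_if_W(x_i)$, and it is misclassified if $z_i\le0$. The data assumption is also that of Zou et al.

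**Assumption 3.1.** Each $x_i$ is a unit vector with last coordinate $\mu\in(0,1)$. For some $\phi\in(0,1]$, we have $\|x_i-x_j\|\ge\phi$ whenever $y_i\ne y_j$.

**Assumption 3.2.** The loss satisfies $\ell(z)\to0$ as $z\to\infty$. The function $g=-\ell'$ is $1$-Lipschitz, takes values in $(0,1]$, and is unimodal (possibly monotone). Moreover, $g(-z)\ge g(z)$ for $z\ge0$.

The two bounds by $1$ are a normalization. Unimodality and the last condition imply

$$g(z')\ge g(z)\qquad\text{whenever }|z'|\le z.\tag{3.1}$$

### 3.3 Optimization Algorithms

The entries of $W^0$ are independent $N(0,2/m)$ variables, and we write $f^0=f_{W^0}$. At iteration $k$ we draw a fresh uniform subset $\mathcal B^k\subseteq[n]$ of size $B$ and set

$$W^{k+1}=W^k+\frac{h}{mB}\sum_{i\in\mathcal B^k}g(z_i^k)\,y_i\nabla f_{W^k}(x_i).$$

This is SGD with step size $h/m$, and $B=n$ gives GD. All our results hold for every $B$. We call $hk$ the *training time*.

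**Definition 3.3.** A loss is *trainable* if, for every dataset satisfying Assumption 3.1 and every $\delta\in(0,1/2)$, there are $m_0,h_0,T>0$ with the following property. For all $m\ge m_0$ and $0<h\le h_0$, with probability at least $1-\delta$, some iterate with $hk\le T$ has zero training error. The loss is *polynomially trainable* if, for fixed $\delta$, the numbers $m_0$, $1/h_0$ and $T$ can be bounded by a polynomial in $n/\phi$.

### 3.4 Preliminaries

The arc-cosine kernels (Cho and Saul, 2009) are

$$\kappa_0(\rho)=\frac12+\frac{\arcsin\rho}{\pi},\qquad\kappa_1(\rho)=\rho\kappa_0(\rho)+\frac{\sqrt{1-\rho^2}}{\pi}.$$

With $\rho_0=\rho$ and $\rho_l=\kappa_1(\rho_{l-1})$, define the tangent kernel and its signed Gram matrix by

$$\Theta(\rho)=\frac12\sum_{l=1}^L\rho_{l-1}\prod_{j=l}^L\kappa_0(\rho_{j-1}),\qquad K_{ij}=y_iy_j\Theta(x_i^\top x_j).$$

The accumulated weight of example $i$, and its counterpart with the minibatch sampling averaged out, are

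$$\hat a_i^k=\frac hB\sum_{l<k}\mathbf 1\{i\in\mathcal B^l\}\,g(z_i^l),\qquad a_i^k=\frac hn\sum_{l<k}g(z_i^l).$$

Both are nondecreasing in $k$, and they coincide for GD.

## 4 Main Theory

### 4.1 The Trainable Losses

**Theorem 4.1.** Fix any $L\ge1$ and $\mu\in(0,1)$. A loss satisfying Assumption 3.2 is trainable if and only if it satisfies (T).

**Remark 4.2.** If (T) fails, then $g$ is integrable on both half-lines, so $\ell$ is bounded. The converse is false, as the table in Section 1 shows.

Let $\varsigma(z)=1/(1+e^{-z})$. The following losses satisfy Assumption 3.2 and violate (T):

- the sigmoid loss $1-\varsigma$, with $A=1$;
- the Brier score or Savage loss $(1-\varsigma)^2$, with $A=2$;
- the generalized cross-entropy $(1-\varsigma^q)/q$ for any $q\in(0,1]$, with $A=1/q$.

The last family converges to the logistic loss as $q\to0$, yet none of its members is trainable.

### 4.2 Lower Bounds

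**Theorem 4.3.** Let $\ell$ satisfy Assumption 3.2 with $g(-\infty)=0$, and let $\delta\in(0,1/2)$. There is $C=C(\ell,\delta,L,\mu)$ such that the following holds for all large integers $s$.

Let $N=s^3$. If $\ell$ is bounded, $N=\lceil s\log s\rceil$ is also allowed. Put $Q_-=s/\log^3s$, and let $R\in[1,\infty]$ satisfy

$$g(-Q_-z)\le Ns^{-2}g(z)\qquad\text{for all real }z\in[1,R].\tag{4.1}$$

Then there is a dataset of $2N+1$ examples, satisfying Assumption 3.1 with $\phi=1/s$, that has the following property. For all $m\ge s^{2C}$ and $h\le s^{-C}$, with probability at least $1-\delta$, the training error is positive at every iteration $k$ with

$$hk\le\min\left\{\frac1{g(-Q_-R)},\ \frac1{g(\sqrt m/s^C)}\right\}.\tag{4.2}$$

For GD, $h\le s^{-3}$ suffices.

For the losses of Remark 4.2 we may fix $s$ and take $R=\infty$. The right side of (4.2) is then $\exp(\Omega(\sqrt m))$. For one hidden layer we can remove the time limit.

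**Theorem 4.4.** Let $L=1$ and $\delta\in(0,1/2)$, and let $\ell$ satisfy Assumption 3.2 but not (T). There are $m_0$ and a dataset, satisfying Assumption 3.1 with $\phi=1$ and some $\mu$, with the following property. For all $m\ge m_0$ and $0<h\le1$, with probability at least $1-\delta$, the training error is positive at every iteration, and one margin tends to $-\infty$.

### 4.3 A Matching Upper Bound

The upper bound needs no shape assumption.

**Theorem 4.5.** Let $g$ be continuous with $0\le g\le1$, let Assumption 3.1 hold, and let $\delta\in(0,1/2)$. Put $Q_+=C(n/\phi)^{1/2}\log^{1/4}n$. Suppose that $\zeta\ge0$ and $R\ge\max\{\zeta,C\sqrt{\log(n/\delta)}\}$ satisfy

$$g_-:=\min_{[-Q_+R,\ \zeta]}g\ >\ 2nQ_+\max_{[R,\ Q_+R]}g.\tag{4.3}$$

If $m\ge R^2(n/(\phi\delta))^C$ and $h\le(\phi\delta/n)^C$, then with probability at least $1-\delta$, some iterate with $hk\le nQ_+^2R/g_-$ has all margins larger than $\zeta$.

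If $n\le s$ and $\phi\ge1/s$, then $Q_+$ exceeds $Q_-$ by at most a power of $\log s$. This gives sharp rates.

**Corollary 4.6.** Let $\ell$ satisfy Assumption 3.2.

(i) Suppose that $g(z)$ decays at least exponentially as $z\to\infty$. Then $\ell$ is polynomially trainable if and only if $g(-z)\ge z^{-\lambda}$ for some $\lambda$ and all large $z$.

(ii) Suppose that $g(-z)\asymp e^{-z^\lambda}$ and $g(z)\asymp e^{-z^\nu}$ for $z\ge0$, where $0<\lambda<\nu$. Let $m\ge s^C$ and $h\le s^{-C}$, with $C=C(\ell,\delta,L,\mu)$. Over datasets with $n\le s$ and $\phi\ge1/s$, the worst-case time needed to reach zero training error with probability $1-\delta$ is

$$\exp\big(\tilde\Theta(s^{\lambda\nu/(\nu-\lambda)})\big).$$

**Remark 4.7.** The hypothesis of (i) holds whenever (1.1) holds for $z\ge0$. Indeed, $\ell$ then decays exponentially, and smoothness gives $g^2\le2\ell$. So (i) identifies how far (1.1) can be relaxed on misclassified examples.

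## 5 Proof of the Main Theory

The proof has four steps.

1. We express the margins in terms of the accumulated weights, with a small relative error.
2. We prove the lower bound at every depth. The main task is to stop the random initial outputs and the outlier from destroying the symmetry between the classes.
3. We prove permanent failure for one hidden layer, using monotonicity instead of linearization.
4. We prove the upper bound, and deduce Theorem 4.1 and Corollary 4.6.

The first step consists of the following lemmas, which are proved in the appendix.

**Lemma 5.1.** (i) For $0<u\le1$, we have $\Theta'(1-u)\asymp u^{-1/2}$.

(ii) Under Assumption 3.1, every $a\in[0,\infty)^n$ satisfies $a^\top Ka\ge\gamma^2\|a\|_1^2$, where $\gamma^2=c\phi/(n\sqrt{\log n})\le1$.

**Lemma 5.2.** Let $\hat A_k$ be a sum of $k$ adapted increments in $[0,h]$, and let $A_k$ be the sum of their conditional means. For $\xi\in(0,1]$ and $F>0$, with probability at least $1-2e^{-\xi F/h}$,

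$$|\hat A_k-A_k|\le\xi A_k+F\qquad\text{for all }k.$$

**Lemma 5.3.** Let $0\le g\le1$, let $\xi,\delta\in(0,1/2)$, and put $\tau=(\xi\delta/n)^C$. Suppose that $m\ge\tau^{-2}$, and that either $B=n$ or $h\le\tau$. With probability at least $1-\delta$, for every $k$ with $\|a^k\|_1\le\tau\sqrt m$,

$$\|z^k-z^0-Ka^k\|_\infty\le\xi(1+\|a^k\|_1).$$

**Lemma 5.4.** Let $x,x'$ be unit vectors and let $u>0$.

(i) We have $\mathbb P\big(|f^0(x)-f^0(x')|>u\|x-x'\|\big)\le2e^{-cu^2}+Ce^{-cm}$. This also holds for $x'=0$.

(ii) If $x^\top x'\ge0$ and $\|x-x'\|\ge m^{-c}$, then $\mathbb P\big(|f^0(x)-f^0(x')|\le u\|x-x'\|\big)\le Cu+o(1)$, uniformly as $m\to\infty$.

### 5.1 Proof of Theorem 4.3

In this subsection, constants may also depend on $\ell$ and $\delta$, and $s$ is large in terms of all constants.

**The dataset.** Put $\Lambda=\log s$, $\phi=1/s$ and $r=\Lambda^{-2}$. Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$. The $n=2N+1$ inputs are

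$$x_i^\pm=\big(\pm\phi,\ r\mathbf e_i,\ \sqrt{1-\mu^2-\phi^2-r^2},\ \mu\big),\qquad x_*=\big(\sqrt{1-\mu^2},\ \mathbf 0,\ 0,\ \mu\big).$$

The point $x_i^\pm$ has label $\pm1$, and the outlier $x_*$ has label $-1$. All pairwise distances are at least $2\phi$.

Write $f(x_i^\pm)=e_i\pm o_i$ and $f_*=f(x_*)$. The two margins of pair $i$ are then $o_i\pm e_i$. Let $a_i^\pm$ and $a_*$ be the averaged accumulated weights, and put

$$p_i=a_i^++a_i^-,\qquad d_i=a_i^+-a_i^-,\qquad P=\sum_ip_i,\qquad D=\sum_id_i.$$

The kernel takes six values on the dataset. We parametrize them by

$$\beta'+\beta=\Theta(1-r^2),\qquad\beta'-\beta=\Theta(1-r^2-2\phi^2),$$
$$(\alpha'+\beta')+(\alpha+\beta)=\Theta(1),\qquad(\alpha'+\beta')-(\alpha+\beta)=\Theta(1-2\phi^2),$$
$$\chi'\pm\chi=\Theta\big(\mu^2\pm\phi\sqrt{1-\mu^2}\big).$$

Lemma 5.1(i) gives

$$\alpha\asymp\phi,\qquad\beta\asymp\phi^2/r,\qquad\chi\asymp\phi,\qquad\alpha'\asymp r,\qquad\beta'\asymp1,\qquad0\le\chi'\le C.$$

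Define

$$t=\beta P,\qquad\omega=1+t/\Lambda,\qquad u_i=e_i^0+\alpha'd_i\quad(1\le i\le N),\qquad u_0=\chi'a_*-\beta'D.$$

The variable $t$ is nondecreasing and measures the progress of the pairs. Note that $P\le s^2t$.

Apply Lemma 5.3 with $\xi=s^{-5}$ and failure probability $\delta/2$. As long as $P+a_*\le\tau\sqrt m$, each of the following holds up to an additive error of at most $\varepsilon=\xi(1+P+a_*)$:

$$o_i=o_i^0+\alpha p_i+t-\chi a_*,\qquad e_i=u_i-u_0,\qquad f_*=f_*^0+\chi P+\chi'D-\Theta(1)a_*.\tag{5.1}$$

By Lemma 5.4 and a union bound, there is a constant $F$ such that, with probability at least $1-\delta/2$,

$$|f_*^0|\le F,\qquad\max_i|e_i^0|\le F,\qquad\max_i|o_i^0|\le C\phi\sqrt\Lambda,\qquad|e_1^0-e_2^0|\ge cr.\tag{5.2}$$

For the second bound we used that all values $f^0(x_i^\pm)$ lie within $Cr\sqrt\Lambda$ of $f^0(x_1^+)$. From now on the argument is deterministic.

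**The invariant.** Let $H=\tau\sqrt m/(4s^2)$. By the choice of the exponent in the theorem, we may assume that $H\ge s$ and $H/4\ge\sqrt m/s^C$. We claim that, for a suitable constant $C_0$,

$$a_*\le2\omega,\qquad\max_{0\le i\le N}|u_i|\le C_0\omega\tag{5.3}$$

at every iteration $k$ with $t^k\le2H$ and $hk\le1/g(-Q_-R)$.

We first record what (5.3) implies at such an iteration. It gives $P+a_*\le\tau\sqrt m$, so (5.1) applies, with $\varepsilon\le s^{-5/2}\omega$. It also gives $|D|\le C\omega$ and $|e_i|\le C\omega$. Hence

$$o_i\ge t/2-\phi\Lambda^{2/3},\qquad o_i\pm e_i\ge t/3-C,\tag{5.4}$$

$$f_*\ge\chi P-C\omega\ge cs\Lambda^{-2}t-C.\tag{5.5}$$

At least half of the pairs have $p_i\le2P/N$, and therefore $\alpha p_i\le t$. These pairs satisfy $|o_i\pm e_i|\le C_1(1+t)$ for a constant $C_1\ge1$. By (3.1),

$$\Delta P\ge\frac h3\,g\big(C_1(1+t)\big).\tag{5.6}$$

Clearly (5.3) holds at $k=0$. Suppose it holds through iteration $k$, and that iteration $k+1$ is within the stated range. We verify its two parts in turn.

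**The outlier accumulates little weight.** Since $g(-\infty)=0$, the function $g$ is nondecreasing on $(-\infty,-Q_-]$. Split the steps $l\le k$ into three groups.

*Steps with $t^l<1$.* By (5.6) we have $P^l\ge chl$. So there are at most $C/(h\beta)$ such steps. If $N=s^3$, they add at most $C/(n\beta)\le1$ to $a_*$.

Suppose instead that $\ell$ is bounded and $N=\lceil s\log s\rceil$. By (5.5), $f_*^l\ge c\phi hl-C$. Since $g$ is unimodal and integrable, these steps add at most

$$\frac hn\sum_{l\ge0}\ \sup_{z\le C-c\phi hl}g(z)\le\frac C{n\phi}\le1.$$

*Steps with $t^l\ge1$ and $z:=2C_1t^l\le R$.* Here (5.5) gives $f_*\ge Q_-z$. By (4.1) and (5.6),

$$\Delta a_*\le\frac hn\,g(-Q_-z)\le hs^{-2}g(z),\qquad\Delta t\ge\frac{\beta h}3g(z)\ge c\Lambda^2hs^{-2}g(z).$$

Thus $\Delta a_*\le\Delta t/\Lambda$.

*The remaining steps.* Here $f_*\ge Q_-R$, so together they add at most $h(k+1)g(-Q_-R)\le1$.

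Summing over the three groups gives $a_*^{k+1}\le2+t^{k+1}/\Lambda\le2\omega^{k+1}$.

**The pairs stay balanced.** Let $\psi(u)=\frac12(|u|-F)_+^2$. This function is convex and has a $1$-Lipschitz derivative. Consider

$$V=\frac{\psi(u_0)}{\beta'}+\sum_{i=1}^N\frac{\psi(u_i)}{\alpha'}.$$

In this paragraph, $C'$ denotes constants that do not depend on $C_0$. We have $V^0=0$ and $|\psi'(u_i)|\le C'\sqrt V$ for $0\le i\le N$. Since $\Delta P+\Delta a_*\le h$, Taylor's formula gives

$$\Delta V\le\underbrace{\sum_{i=1}^N\big(\psi'(u_i)-\psi'(u_0)\big)\Delta d_i}_{S}+C'\sqrt V\,\Delta a_*+C'h(\Delta P+\Delta a_*),\tag{5.7}$$

where $\Delta d_i=\frac hn\big[g(o_i+e_i)-g(o_i-e_i)\big]$. By (3.1),

$$e\,\big[g(o+e)-g(o-e)\big]\le0\qquad\text{for all }o\ge0\text{ and }e\in\mathbb R.\tag{5.8}$$

Suppose first that $t\ge2\phi\Lambda^{2/3}$. Then every $o_i$ is nonnegative by (5.4). If $|u_i-u_0|>\varepsilon$, then $e_i$ has the sign of $u_i-u_0$, and the $i$-th term of $S$ is nonpositive by (5.8). Otherwise that term is at most $\varepsilon\Delta p_i$. Hence $S\le\varepsilon\Delta P$.

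Suppose next that $t<2\phi\Lambda^{2/3}$. In the formula for $\Delta d_i$, replace $o_i$ by $\max\{o_i,0\}$ and $e_i$ by $u_i-u_0$. This changes $\Delta d_i$ by at most $Ch\phi\Lambda^{2/3}/n$, and it makes every term of $S$ nonpositive. Hence $S\le Ch\phi\Lambda^{2/3}\sqrt V$. By (5.6), there are at most $Cs\Lambda^{-4/3}/h$ steps of this kind.

Let $\bar V=\max_{l\le k+1}V^l$, and evaluate $\varepsilon,P,a_*,\omega$ at iteration $k+1$. Summing (5.7) yields

$$\bar V\le\big(C\Lambda^{-2/3}+C'a_*\big)\sqrt{\bar V}+\varepsilon P+C'h(P+a_*).$$

We know that $a_*\le2\omega$, $P\le s^2\Lambda\omega$, $\varepsilon\le s^{-5/2}\omega$ and $h\le s^{-3}$. For large $s$ it follows that $\bar V\le C'\omega\sqrt{\bar V}+\omega^2$, so $\sqrt{\bar V}\le C'\omega$. Therefore $|u_i|\le F+C'\omega$ for $0\le i\le N$. Taking $C_0=F+C'$ closes the induction.

**The invariant lasts long enough.** Every step has $\Delta t\le1$. While $H\le t\le2H$, the margins of all pairs are at least $H/4$ by (5.4), so $\Delta t\le hg(H/4)$. Thus $t$ cannot exceed $2H$ while $hk\le1/g(H/4)$. It follows that (5.3) holds throughout the range (4.2).

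**Some example is always misclassified.** If $f_*\ge0$, the outlier is misclassified. Otherwise (5.5) gives $t\le C\Lambda^2/s$, and hence $P\le Cs$. By (5.6) we then have $hk\le Cs$, so

$$|d_i|\le p_i\le2hk/n\le C/\Lambda.$$

Now (5.1) and (5.2) give $|o_i|\le C\Lambda^2/s$ and

$$|e_1-e_2|\ge cr-Cr/\Lambda-2\varepsilon\ge cr/2.$$

So $|e_i|>|o_i|$ for $i=1$ or $i=2$, and one point of that pair is misclassified. ∎

### 5.2 Proof of Theorem 4.4

Since (T) fails, there are $A,A'>0$ with $g(-Az)\le A'g(z)$ for all large $z$. In particular $g(-\infty)=0$, so $g$ is nondecreasing near $-\infty$.

**The dataset.** For a large integer $N$, put

$$\theta=\frac1{\sqrt{2N}},\qquad E=\frac{\theta N}{10}-3,\qquad F=C\log(N/\delta).$$

We take $N$ large enough that $\theta\le1/4$, $E\ge6A$ and $E>50F$.

Let $x_0,\dots,x_N$ be an orthonormal basis of $\mathbb R^{N+1}$. The dataset has $M$ copies of each of $x_1,\dots,x_N$, with label $+1$, where $M$ is chosen below. It also has one copy of

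$$x_*=x_0/\sqrt2+\theta\sum_{i=1}^Nx_i,$$

with label $-1$. These $N+1$ unit vectors are linearly independent, so some unit vector has the same inner product $\mu\in(0,1)$ with all of them. After a rotation, Assumption 3.1 holds with $\phi=1$.

Let $\hat a_i$ and $a_i$ denote the weights summed over the copies of $x_i$, and put $\bar a=N^{-1}\sum_{i=1}^N\hat a_i$. Let $u_j$ be $m$ times the $j$-th column of $W_1$, so that $f(x)=m^{-1}\sum_jv_j\sigma(u_j^\top x)$. The update rule gives

$$u_j=u_j^0+v_j\Big(\sum_{i=1}^N\alpha_{ji}x_i-\alpha_{j*}x_*\Big),\qquad0\le\alpha_{ji}\le\hat a_i,\quad0\le\alpha_{j*}\le\hat a_*.\tag{5.9}$$

Moreover, $\alpha_{ji}=\hat a_i$ if neuron $j$ has been active on $x_i$ at all earlier iterations.

For $N$ and then $m$ large enough, the following hold together with probability at least $1-\delta$, whatever $M$ is.

(a) For all $k$, we have $|\hat a_i-a_i|\le a_i/2+F$ for every $i$, and $|\hat a_*-a_*|\le a_*/2+F$. This is Lemma 5.2.

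(b) We have $|f^0|\le F$ on the dataset, and $f^0(x_i)\le-1/2$ for at least $N/5$ indices. The first claim is Lemma 5.4(i). For the second, the values $f^0(x_i)$ are independent and converge in law to $N(0,1-1/\pi)$, which puts mass above $1/4$ on $(-\infty,-1/2]$.

(c) Each set $J_i=\{j:v_j=1,\ u_j^{0\top}x_*>0,\ u_j^{0\top}x_i>F\}$ has at least $m/10$ elements. Indeed, the two preactivations are positively correlated centered Gaussians of variance $2m$.

**The invariant.** We show by induction that $a_i\ge a_*$ for all $i$ at all times. Suppose this holds through iteration $k$. By (a), we have $\hat a_*\le3\hat a_i+4F$ through iteration $k$.

A neuron $j\in J_i$ then stays active on $x_i$. Indeed, as long as it has been active, (5.9) gives

$$u_j^\top x_i>F+\hat a_i-\theta\hat a_*\ge0.$$

Next consider the change of $v_j\sigma(u_j^\top x_*)$ since initialization. It is at least $-\hat a_*$ for every neuron. It is at least $\theta\sum_i\alpha_{ji}-\hat a_*$ if $v_j=1$ and $u_j^{0\top}x_*>0$. Using (b) and (c),

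$$f(x_*)\ge-F-\hat a_*+\frac{\theta N}{10}\bar a\ge E\bar a-5F.\tag{5.10}$$

Equation (5.9) also gives

$$-\theta\hat a_*\le f(x_i)-f^0(x_i)\le\hat a_i.\tag{5.11}$$

Fix $i$. If $a_i\ge a_*+1$, the invariant survives the next step, because $\Delta a_*\le1$. Otherwise (a), (5.10) and (5.11) imply

$$|f(x_i)|\le z:=2a_*+2F+2,\qquad f(x_*)\ge3Aa_*-(E+5)F.$$

If $a_*$ exceeds a constant that does not depend on $M$, then $f(x_*)\ge Az$ and $g(-f(x_*))\le A'g(z)$. If $a_*$ is below that constant, then $g(z)$ is bounded away from zero. So we can choose $M$ such that, in both cases,

$$g(-f(x_*))\le Mg(z)\le Mg(f(x_i)).$$

The second inequality is (3.1). This says that $\Delta a_*\le\Delta a_i$, and the induction is complete.

**Conclusion.** Suppose that all of $x_1,\dots,x_N$ are classified correctly at some iteration. By (b) and (5.11), $\bar a\ge1/10$. Then (5.10) gives $f(x_*)>0$, so $x_*$ is misclassified.

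Finally, if $\bar a$ stayed bounded, all margins would stay bounded. Since $g$ is positive and continuous, each $a_i$ would then diverge, contradicting (a). Hence $\bar a\to\infty$, and $f(x_*)\to\infty$ by (5.10). ∎

### 5.3 Proof of Theorem 4.5

Write $K_{ij}=\langle\varphi_i,\varphi_j\rangle$, where $\|\varphi_i\|^2=\Theta(1)=L/2$. By Lemma 5.1(ii), the convex hull of the $\varphi_i$ is at distance at least $\gamma$ from the origin. So there is a vector $\bar w$ with $\|\bar w\|=3R/\gamma$ and $\langle\bar w,\varphi_i\rangle\ge3R$ for all $i$. Put $w^k=\sum_ia_i^k\varphi_i$.

With probability at least $1-\delta$, Lemma 5.3 holds with $\xi=\gamma^2/20$, and $\|z^0\|_\infty\le R/2$ by Lemma 5.4(i).

Suppose that $\|w^k-\bar w\|\le\|\bar w\|$, as is the case for $k=0$. Then $\|w^k\|\le6R/\gamma$ and $\|a^k\|_1\le6R/\gamma^2\le\tau\sqrt m$. Lemma 5.3 gives $|z_i^k-\langle w^k,\varphi_i\rangle|\le R$. Consequently,

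$$|z_i^k|\le Q_+R,\qquad\langle w^k-\bar w,\varphi_i\rangle\le z_i^k-2R.$$

Suppose also that some margin is at most $\zeta$. Then $G:=\sum_{i:z_i^k\le R}g(z_i^k)\ge g_-$. By (4.3), the values $g(z_i^k)$ of the other examples sum to at most $G/(2Q_+)$. Therefore

$$\langle w^k-\bar w,\Delta w\rangle\le\frac hn\Big(-RG+Q_+R\,\frac G{2Q_+}\Big)=-\frac{hRG}{2n}.$$

Since $\sum_ig(z_i^k)\le\min\{n,2G\}$, we also have $\|\Delta w\|^2\le h^2LG/n\le hRG/(2n)$. Thus

$$\|w^{k+1}-\bar w\|^2\le\|w^k-\bar w\|^2-\frac{hRg_-}{2n}.$$

So the assumption on $w^k$ persists until all margins exceed $\zeta$. This happens by time $18nR/(\gamma^2g_-)\le nQ_+^2R/g_-$. ∎

### 5.4 Proofs of Theorem 4.1 and Corollary 4.6

Under Assumption 3.2, condition (4.3) with $\zeta=0$ reads

$$\min\{g(-Q_+R),\,g(0)\}>2nQ_+\,g(R).\tag{5.12}$$

*Proof of Theorem 4.1.* If (T) holds, then (5.12) holds for arbitrarily large $R$, because $g(R)\to0$. Theorem 4.5 shows that $\ell$ is trainable.

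If (T) fails, then $g(-\infty)=0$. By unimodality and positivity, there are $A,A'$ such that $g(-Qz)\le A'g(z)$ for all $Q\ge A$ and $z\ge1$. So (4.1) holds with $N=s^3$ and $R=\infty$, for a fixed large $s$. The right side of (4.2) tends to infinity with $m$, so no $T$ satisfies Definition 3.3. ∎

*Proof of Corollary 4.6.* (i) If $g(-z)\ge z^{-\lambda}$ for large $z$, then (5.12) holds with $R=O(\log(n/(\phi\delta)))$. All bounds in Theorem 4.5 are then polynomial.

Otherwise, for every $\lambda$ there are arbitrarily large $z$ with $g(-z)<z^{-\lambda}$. In particular $g(-\infty)=0$. Given such a $z$, choose $s$ with $z\le Q_-\le2z$. Condition (4.1) holds with $N=s^3$ and $R=1$. For large $m$, Theorem 4.3 shows that the training time exceeds $z^\lambda$, while $n/\phi\le z^5$. Since $\lambda$ is arbitrary, no polynomial bound holds.

(ii) For the upper bound, fix $n\le s$ and use Theorem 4.5 with $\phi=1/s$ and $R=(2Q_+^\lambda)^{1/(\nu-\lambda)}$. Then $R^\nu=2(Q_+R)^\lambda$, so (5.12) holds for large $s$. The training time is at most $\exp\big(CQ_+^{\lambda\nu/(\nu-\lambda)}\big)$, and $Q_+\le Cs\log^{1/4}s$.

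For the lower bound, note that $\ell$ is bounded. Apply Theorem 4.3 with $s'=\lfloor s/\log^2s\rfloor$ in place of $s$, with $N=\lceil s'\log s'\rceil$, and with $R=(Q_-^\lambda/2)^{1/(\nu-\lambda)}$. The dataset has $n\le s$ and $\phi\ge1/s$. For $1\le z\le R$ we have $z^\nu\le(Q_-z)^\lambda/2$, so

$$g(-Q_-z)/g(z)\le C\exp(-Q_-^\lambda/2),$$

which gives (4.1). For $m\ge s^C$, the right side of (4.2) is at least $\exp\big(cQ_-^{\lambda\nu/(\nu-\lambda)}\big)$. ∎

## 6 Conclusions and Future Work

Whether over-parameterization guarantees zero training error depends on a comparison between the two tails of the loss derivative. Within our class, every unbounded loss is trainable, and so are many bounded ones. Several standard robust losses are not, however wide the network is.

Three questions remain. For $L\ge2$ we prove failure only up to the time in (4.2), and we do not know whether it is permanent. Our rates are sharp in $\max\{n,1/\phi\}$, but we have not determined them in $n$ and $\phi$ separately. We have also not tracked how the constants depend on the depth.

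## Appendix A Proofs of the Lemmas in Section 5

These proofs use standard tools. High powers of the Gram matrix are used as in Oymak and Soltanolkotabi (2020) and Nguyen and Mondelli (2020). The Gaussian conditioning follows Arora et al. (2019). The count of activation changes follows Allen-Zhu et al. (2019) and Zou et al. (2018).

### A.1 Proof of Lemma 5.1

The functions $\kappa_0$ and $\kappa_1$ have power series with nonnegative coefficients, and hence so does $\Theta$. The term $l=1$ shows that $\Theta$ dominates $2^{-L}\rho\kappa_0(\rho)$ coefficient by coefficient. So the coefficient of $\rho$ is at least $c$, and that of $\rho^{2j}$ is at least $cj^{-3/2}$ for $j\ge1$.

(i) For the lower bound, differentiate the series and keep the linear term and the terms with $j\le1/u$. For the upper bound, note that $\kappa_1$ is $1$-Lipschitz, $\kappa_1(1)=1$, and $1-\kappa_0(1-u)\le C\sqrt u$. So $\Theta(1)-\Theta(1-u)\le C\sqrt u$. Convexity on $[0,1]$ then gives $\Theta'(1-u)\le Cu^{-1/2}$.

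(ii) If $y_i\ne y_{i'}$, then $2\mu^2-1\le x_i^\top x_{i'}\le1-\phi^2/2$, so $|x_i^\top x_{i'}|\le1-c\phi^2$. For $j\ge J:=C\phi^{-2}\log n$, the $2j$-th power of this number is at most $1/(2n)$. Pairs with equal labels contribute nonnegative terms. Hence

$$\sum_{i,i'}a_ia_{i'}y_iy_{i'}(x_i^\top x_{i'})^{2j}\ge\|a\|_2^2-\frac{\|a\|_1^2}{2n}\ge\frac{\|a\|_1^2}{2n}.$$

The coefficients of these powers sum to at least $c/\sqrt J$. All other powers contribute positive semidefinite matrices. ∎

### A.2 Proof of Lemma 5.2

Let $\theta=\xi/h$. For $X\in[0,h]$ we have $e^{\pm\theta X}\le1\pm\theta X+\theta\xi X$. Hence both processes $\exp\big(\pm\theta(\hat A_k-A_k)-\theta\xi A_k\big)$ are nonnegative supermartingales that start at $1$. Ville's maximal inequality gives the claim. ∎

### A.3 Proof of Lemma 5.3

Fix two training inputs $x,x'$, possibly equal, and use primes for quantities at $x'$. Let $x_l$ be the output of layer $l$, and let $\Sigma_l$ be its diagonal activation matrix. Put $b_L=v$ and $b_l=W_{l+1}\Sigma_{l+1}b_{l+1}$. Then

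$$\nabla_{W_l}f(x)=x_{l-1}(\Sigma_lb_l)^\top.$$

Below, $\Gamma$ denotes a polynomial in $n/\delta$ that depends only on $L$. Each use of Markov's or Chebyshev's inequality fails with probability at most $c\delta/n^2$, which allows a union bound.

*The kernel at initialization.* With probability $1-Ce^{-cm}$, we have $\|W_l\|_2\le C$ for $l\ge2$, and so $\|b_l\|\le C\sqrt m$. Chebyshev's inequality, applied layer by layer, gives

$$x_l^\top x_l'=\rho_l+O(\Gamma m^{-1/2}),\qquad m^{-1}\mathrm{tr}(\Sigma_l\Sigma_l')=\tfrac12\kappa_0(\rho_{l-1})+O(\Gamma m^{-1/4}).\tag{A.1}$$

Let $l<L$, and let $q$ be a unit vector determined by the first $l$ layers. Then

$$q^\top b_l=\sum_jv_j\mathbf 1\{w_{L,j}^\top x_{L-1}>0\}\,w_{L,j}^\top\tilde q,$$

where $w_{L,j}$ are the columns of $W_L$, and $\tilde q$ is determined by the first $L-1$ layers and has norm at most $C$. Since $\sum_jv_j=0$, this sum has conditional mean zero and variance at most $C$. So the projection $\Pi$ onto the span of $x_l$ and $x_l'$ satisfies $\|\Pi b_l\|,\|\Pi b_l'\|\le\Gamma$.

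The vectors $\Sigma_{l+1}b_{l+1}$ and $\Sigma_{l+1}'b_{l+1}'$ depend on $W_{l+1}$ only through $\Pi W_{l+1}$. Let $\tilde W=(I-\Pi)W_{l+1}+\Pi W''$, where $W''$ is an independent copy of $W_{l+1}$. Then $\tilde W$ is a Gaussian matrix independent of those two vectors and of $\Sigma_l,\Sigma_l'$. Moreover,

$$\|b_l-\tilde W\Sigma_{l+1}b_{l+1}\|\le\Gamma,\tag{A.2}$$

and likewise at $x'$. Chebyshev's inequality now gives

$$\frac{\langle\Sigma_lb_l,\Sigma_l'b_l'\rangle}m=\frac{2\,\mathrm{tr}(\Sigma_l\Sigma_l')}m\cdot\frac{\langle\Sigma_{l+1}b_{l+1},\Sigma_{l+1}'b_{l+1}'\rangle}m+O(\Gamma m^{-1/2}).$$

Together with (A.1), this shows that $m^{-1}\langle\nabla f^0(x),\nabla f^0(x')\rangle=\Theta(x^\top x')+O(\Gamma m^{-1/4})$.

*The kernel near initialization.* The coordinates of $\tilde W\Sigma_{l+1}b_{l+1}$ are conditionally Gaussian with bounded variance. So their fourth powers sum to at most $\Gamma m$. By (A.2), the restriction of $b_l$ to any set $J$ of coordinates has norm at most $\Gamma(|J|m)^{1/4}+\Gamma$. The same is true of $b_L=v$.

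Let $\|W-W^0\|\le3\sqrt L\,\tau$. Each vector of preactivations moves by at most $C\tau$. By Markov's inequality, at most $\Gamma\tau^{2/3}m$ of its initial entries have magnitude below $\tau^{2/3}/\sqrt m$. Among the others, at most $C\tau^{2/3}m$ can change sign. Backward induction on $l$ therefore gives

$$\|\nabla f_W(x)-\nabla f^0(x)\|\le\Gamma(\tau^{1/6}\sqrt m+1).$$

Choose the exponent in $\tau$ large enough. Then all $W,W'$ in this ball satisfy

$$\big|m^{-1}\langle\nabla f_W(x),\nabla f_{W'}(x')\rangle-\Theta(x^\top x')\big|\le\xi/4.\tag{A.3}$$

*The dynamics.* Apply Lemma 5.2 to each example, with parameters $\xi/L$ and $\xi/(Ln)$. With probability at least $1-\delta/2$,

$$\|\hat a^k-a^k\|_1\le\frac\xi L(1+\|a^k\|_1)\qquad\text{for all }k.\tag{A.4}$$

For GD this is trivial. If $\|a^k\|_1\le\tau\sqrt m$, then $\|\hat a^k\|_1\le3\tau\sqrt m$. Gradients in the ball have norm at most $\sqrt{Lm}$, so by induction all iterates up to $k$ lie in the ball.

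On the segment between two consecutive iterates, $f_W(x_i)$ is continuous and piecewise polynomial, and the chain rule holds at all but finitely many points. Integrating (A.3) along these segments gives

$$\|z^k-z^0-K\hat a^k\|_\infty\le\tfrac\xi4\|\hat a^k\|_1.$$

The lemma follows from (A.4) and $|K_{ij}|\le L/2$. ∎

### A.4 Proof of Lemma 5.4

Condition on the first $L-1$ layers, and pair each neuron with $v_j=1$ with one that has $v_j=-1$. Then $f^0(x)-f^0(x')$ is a sum of $m/2$ independent, identically distributed, symmetric variables. Each has sub-Gaussian norm at most $C\|x_{L-1}-x'_{L-1}\|/\sqrt m$. With probability $1-Ce^{-cm}$, we have $\|x_{L-1}-x'_{L-1}\|\le C\|x-x'\|$. This proves (i).

By the computation behind (A.1), with probability $1-o(1)$ the conditional variance of the sum is $2-2\rho_L+O(m^{-1/4})$. For $\rho\ge0$ we have $1-\kappa_1(\rho)\ge(1-\rho)/2$, so this variance is at least $c\|x-x'\|^2$. The Berry–Esseen theorem gives (ii). ∎
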